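\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newcommand{\Alp}{\textsc{Alph}}
\newcommand{\eps}{\varepsilon}

\title{The Threshold for Greedy Alphabetic Coding\\ with Exponential Costs, and Hardness Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordered search that must end before a memoryless deadline calls for an alphabetic tree maximizing $\sum_i w(i)a^{l(i)}$, where $0<a<1$. Baer solved this problem in cubic time and showed that the usual speedups fail. We classify it for all fixed rational $a\in(0,1)$ and $\rho>1$, where $\rho$ bounds the ratio of adjacent weights. If $\rho\le a/(1-a)$, a Garsia--Wachs procedure finds an optimal tree in $O(n\log n)$ operations. For every larger $\rho$ the procedure fails, and the problem is hard in the sense of exponent-preserving reductions. For $a>1/2$ it is at least as hard as the decision version of $(\max,+)$-convolution. In this range, unconditionally, a dynamic program built from maxima, sums and positive scalings needs $\Omega(n^2)$ operations for infinitely many $n$. For $a\le1/2$, an algorithm taking time $n^{\gamma}B^{O(1)}$ on $B$-bit weights would compute the maximum weight of a $3k$-clique in an $s$-vertex graph with polynomially bounded weights in time $s^{\gamma k+O(1)}$. Here Baer's exponent $\gamma=3$ corresponds to exhaustive search.
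\end{abstract}

\section{Introduction}

A search by order comparisons is described by an \emph{alphabetic tree}: a binary tree in which every internal node has two children and the leaves, read from left to right, are the items $1,\dots,n$. Item $i$ has a weight $w(i)$ and a length $l(i)$, the depth of its leaf. The expected length can be minimized in $O(n^3)$ time by the method of Gilbert and Moore \cite{GM}, in $O(n^2)$ time by that of Knuth \cite{Knu71}, and in $O(n\log n)$ time by the greedy merging procedures of Hu and Tucker \cite{HT} and Garsia and Wachs \cite{GW}. Hu, Kleitman and Tamaki \cite{HKT} extended merging to Campbell's cost $\log_a\sum_i w(i)a^{l(i)}$ \cite{Cam} with $a>1$.

Baer \cite{Baer} took up the case $0<a<1$. One then maximizes the \emph{value}
\[
\sum_{i=1}^n w(i)\,a^{l(i)},
\]
which for a probability vector $w$ is the chance that the search meets a memoryless deadline. We write $W_a(w)$, or $W(w)$, for the maximum. Baer computed it in $O(n^3)$ operations from
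\begin{equation}\label{dp}
W_{j,j}=w(j),\qquad W_{j,k}=a\max_{j<s\le k}\,(W_{j,s-1}+W_{s,k}),
\end{equation}
and gave examples defeating both Knuth's method and Hu and Tucker's. This cubic algorithm is the one recorded in the survey \cite{BDV}. Fujiwara and Jacobs \cite{FJ} give dynamic programs for more general costs.

The examples leave two questions. On which inputs does merging still work? Where it does not, is the fault in the method or in the problem? One parameter answers both.

\begin{definition}
A sequence of positive weights is \emph{$\rho$-smooth} if the ratio of any two adjacent weights is at most $\rho$. For fixed rational $a\in(0,1)$ and $\rho>1$, the problem $\Alp(a,\rho)$ is to compute $W_a(w)$ with additive error at most $1$, given a $\rho$-smooth sequence of $n$ integers of $B$ bits.
\end{definition}

The error allowance lets (\ref{dp}) run on $O(B+\log n)$-bit numbers. A given tree can be evaluated to this accuracy with $O(n)$ operations on such numbers, so our reductions also apply to finding an optimal tree. We prove the following.

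\begin{enumerate}
\item If $\rho\le a/(1-a)$, a Garsia--Wachs procedure finds an optimal tree in $O(n\log n)$ operations. It fails for every larger $\rho>1$ (Section~\ref{merge}).
\item If $a>1/2$ and $\rho>a/(1-a)$, the decision version of $(\max,+)$-convolution reduces to $\Alp(a,\rho)$ with a linear number of items. In the same range, dynamic programs built from maxima, sums and positive scalings need $\Omega(n^2)$ operations for infinitely many $n$ (Section~\ref{above}).
\item If $a\le1/2$, then for every $\rho>1$, maximum-weight $3k$-clique on $s$ vertices reduces to $\Alp(a,\rho)$. For fixed $k$ and polynomially bounded edge weights, the instance has $O(s^{k+1})$ items of $O(s\log s)$ bits (Section~\ref{below}).
\end{enumerate}

We know of no earlier hardness reduction to this problem. The reductions concern all algorithms and assume no conjecture, but they are not absolute time bounds. Alman and Vassilevska Williams \cite{AV} recently disproved the conjectures that these two source problems need time $n^{2-o(1)}$ and $s^{3k-o(1)}$. The savings in the exponents obtained there and in \cite{BG} are small. By comparison, a near-linear algorithm in case~2 would decide convolution in near-linear time, and an algorithm with Knuth's exponent in case~3 would solve weighted $3k$-clique in time $s^{2k+O(1)}$.

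Constants may depend on $a$ and $\rho$. The value of a subtree is measured from its own root, so every subtree of an optimal tree is optimal.

\section{Optimal Trees by Merging}\label{merge}

Let $1/2<a<1$ and $\rho=a/(1-a)$, and call $\rho$-smooth sequences \emph{smooth}. We abbreviate $w(i)$ to $w_i$. Adjacent weights $u,v$ of a smooth sequence, in either order, satisfy
\begin{equation}\label{close}
au\ge(1-a)v,\qquad \max(u,v)\le a(u+v)\le\rho\min(u,v).
\end{equation}
Thus a new end item can be made the sibling of the old end leaf without loss of value. It follows that $W(w)\ge\max_i w_i$ for smooth $w$.

\begin{figure}[ht]
\begin{center}\textbf{Procedure for Merging with Base $a$}\end{center}
\begin{enumerate}
\item If $n=1$, return length $0$. Otherwise put $w_0=w_{n+1}=\infty$, find the least $k\ge2$ with $w_{k-1}\le w_{k+1}$, and let $x=a(w_{k-1}+w_k)$.
\item Find the largest $j\le k-1$ with $w_{j-1}\ge x$, and apply the procedure to
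\[
w'=(w_1,\dots,w_{j-1},\,x,\,w_j,\dots,w_{k-2},\,w_{k+1},\dots,w_n).
\]
\item Give items $k-1$ and $k$ the length of $x$ plus one. Every other item keeps the length it received in $w'$.
\end{enumerate}
\caption{The Garsia--Wachs procedure with discounted sums.}\label{proc}
\end{figure}

\begin{theorem}\label{gw}
For $1/2<a<1$ and every $\frac{a}{1-a}$-smooth sequence, the procedure of Fig.~\ref{proc} returns the lengths of an optimal alphabetic tree. It can be implemented with $O(n\log n)$ operations.
\end{theorem}

The proof follows Kingston's for the linear cost \cite{Kin}, in the form given by Knuth \cite[\S6.2.2]{Knu98}. What is new is that smoothness survives a merge, and that it pays for the discount in the exchange arguments.

\begin{lemma}\label{closed}
If $w$ is smooth, so is $w'$.
\end{lemma}

\begin{proof}
We check the new adjacent pairs, ignoring those with a sentinel. By (\ref{close}), $x$ lies between $\max(w_{k-1},w_k)$ and $\rho\min(w_{k-1},w_k)$.

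If $j>1$, then $x$ lies between the formerly adjacent weights $w_j$ and $w_{j-1}$, so it is within a factor $\rho$ of both. If $j=1$, then $w_1\le x\le\rho w_1$, since the odd-indexed weights decrease up to index $k$.

It remains to check $w_{k+1}$ against its new left neighbor $y$, which is $x$ or $w_{k-2}$. In both cases $w_k\le y\le\rho w_{k-1}$. Hence $y\le\rho w_{k+1}$ and $w_{k+1}\le\rho w_k\le\rho y$.
\end{proof}

\begin{lemma}\label{exch}
Suppose an optimal tree for a smooth sequence has $l(i)>l(i+1)$. Then $i\ge2$ and $w_{i-1}\le w_{i+1}$. If $w_{i-1}=w_{i+1}$, some optimal tree has $l(i)=l(i+1)$. The mirror image of this statement also holds.
\end{lemma}

\begin{proof}
Leaf $i$ is a right child, and its sibling subtree has a value $X\ge w_{i-1}$. Remove leaf $i$ and make it the sibling of leaf $i+1$. With $r=l(i)-l(i+1)-1\ge0$, the change in value, divided by $a^{l(i+1)}$, is
\[
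(1-a)a^rX-(1-a)w_{i+1}+a(1-a^r)w_i\ \ge\ (1-a)a^r(w_{i-1}-w_{i+1})
\]
by (\ref{close}). The change cannot be positive, which gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gw}]
By the choice of $k$, we have $w_{i-1}>w_{i+1}$ for $i<k$. Thus the sums $w_i+w_{i+1}$ strictly decrease for $1\le i\le k-1$. By the choice of $j$, we have $w_i<x$ for $j\le i\le k-2$.

\emph{We first show that $W(w')\ge W(w)$.} Some optimal tree for $w$ has $l(k-1)\ge l(k)$. This is automatic if $k=n$, and otherwise follows from the mirrored Lemma~\ref{exch}. By Lemma~\ref{exch}, this tree has
\[
l(1)\le\dots\le l(k-1)=l(k)=\ell .
\]
Let $t\le k-1$ be the first leaf of length $\ell$. It is a left child, with sibling $t+1$.

Suppose $l(j)\le\ell-2$, and let $s\in[j,t)$ be the last index with $l(s)\le\ell-2$. The leaves $s+1,\dots,t-1$ and the parent of $t$ are $t-s$ consecutive nodes of depth $\ell-1$. Put the items $s+2,\dots,t+1$ at these nodes, and make $s$ and $s+1$ children of the old leaf $s$. With $r=\ell-2-l(s)$, the change in value, divided by $a^{l(s)}$, is
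\[
-(1-a)w_s+a(1-a^r)w_{s+1}+(1-a)a^{r+1}(w_t+w_{t+1})\ \ge\ (1-a)a^r(x-w_s)>0 .
\]
This contradiction shows that $l(j)\ge\ell-1$.

We now collapse one pair of sibling leaves into its parent and label the resulting tree with $w'$. If $l(j)=\ell-1$, collapse $t,t+1$. If $l(j)=\ell$ and $j$ is a left child, collapse $j,j+1$. In these cases $x$ gets length $\ell-1$ and the other items keep their lengths, so the value is unchanged. Otherwise $j-1$ and $j$ are siblings of length $\ell$, and we collapse them. Then item $j-1$ gets length $\ell-1$ and $x$ gets length $\ell$, a change of $(1-a)a^{\ell-1}(w_{j-1}-x)\ge0$. Hence $W(w')\ge W(w)$.

\emph{We next realize the returned lengths.} By Lemma~\ref{closed} and induction, the recursive call gives an optimal tree for $w'$. By Lemma~\ref{exch}, the lengths of $x,w_j,\dots,w_{k-2}$ in it are nondecreasing. Move the label $x$ to the right past those of these items that share its length. Then split its leaf into leaves for $w_{k-1}$ and $w_k$.

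The tree now has value $W(w')$, and every item has the length given in Step~3. If the items are in order, we are done. Otherwise the only disorder is a block $w_{k-1},w_k,w_s,\dots,w_{k-2}$, with lengths $d_1=d_2\le d_3\le\dots\le d_m$. Relabel this block as $w_s,\dots,w_k$. Summation by parts shows that the value increases by
\[
\sum_{r=2}^{m-1}(a^{d_r}-a^{d_{r+1}})(w_{s+r-2}+w_{s+r-1}-w_{k-1}-w_k),
\]
where each second factor is positive. The result is an alphabetic tree for $w$, and $W(w)\le W(w')$. So all $d_r$ are equal, no length has changed, and the tree is optimal.

For the running time, store the sequence in a balanced search tree. Each node records the maximum weight below it, and whether some position $i$ below it has $w_{i-1}\le w_{i+1}$. Then $k$ and $j$ are found in $O(\log n)$ operations, and a merge affects $O(1)$ positions.
\end{proof}

For rational $a$ and $B$-bit integer weights, the numbers involved stay short. Let $x_0,x_1,\dots$ be the subtree values on a path from a leaf to the root of an optimal tree. For $t\ge2$, the sibling of the $t$th subtree has value at least $x_{t-1}$, or else a single or double rotation would improve the tree. Hence $x_{t+1}\ge a(x_t+x_{t-1})$. Since $2a>1$ and $1\le x_t\le n2^B$, the height is $O(B+\log n)$, and so is the bit length of every merged weight.

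Now take any $a\in(0,1)$ and any $\rho>1$ with $\rho>a/(1-a)$, and consider $w=(\rho,1,\rho,1)$. The procedure gives the first two items equal lengths. The only alphabetic trees that do so have lengths $(2,2,2,2)$ and $(3,3,2,1)$. The tree with lengths $(1,3,3,2)$ beats them by $a(1-a)\bigl((1-a)\rho-a\bigr)$ and $a(1-a)(\rho-1)$, respectively.

\begin{result}
For $0<a<1$ and $\rho>1$, the procedure is correct on all $\rho$-smooth sequences if and only if $\rho\le a/(1-a)$.
\end{result}

\section{Bases Above One Half}\label{above}

As soon as merging fails, the problem can express convolution.

\begin{theorem}\label{conv}
Fix rational $a\in(1/2,1)$ and $\rho>a/(1-a)$. Let $N\ge2$ and $U\ge1$. Given $f_1,\dots,f_r:\{0,\dots,N\}\to\{0,\dots,U\}$ and an integer $0\le m\le rN$, the number
\begin{equation}\label{target}
\max\{f_1(i_1)+\dots+f_r(i_r):\ i_1+\dots+i_r=m\}
\end{equation}
can be read from the answer to one instance of $\Alp(a,\rho)$ with $O(rN)$ weights of $O(\log(rNU))$ bits. The reduction takes $O(rN)$ arithmetic operations. Any two of the weights, adjacent or not, are within a factor $\rho$.
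\end{theorem}

Put $c=1/a\in(1,2)$ and $\lambda=c-1$. For an integer $D$ chosen later, call $h(i)=D-l(i)$ the \emph{height} of item $i$. Alphabetic trees correspond to partitions of $[0,2^D)$ into consecutive intervals, where the $i$th interval has \emph{size} $2^{h(i)}$ and starts at a multiple of its size. Using $\lambda$ as a Lagrange multiplier for the total size gives
\begin{equation}\label{lag}
c^D\sum_i w(i)a^{l(i)}=\lambda2^D+\sum_i\bigl(w(i)c^{h(i)}-\lambda2^{h(i)}\bigr).
\end{equation}
We call the $i$th term of the last sum the \emph{profit} of item $i$. The main component of the reduction is the five-item \emph{gadget}
\[
G=(1+5\eta,\ \lambda-6\eta,\ 1+\xi\eta,\ \lambda-6\eta,\ 1+5\eta),\qquad \xi=\frac{10+4a}{1+a}\in(7,8).
\]
It is \emph{long} if its heights are $(1,-1,-1,0,1)$ or $(1,0,-1,-1,1)$, and \emph{short} if they are $(-1,-1,1,-1,-1)$. A long gadget has size $6$ and fits exactly at even starting points. A short one has size $4$ and fits exactly at odd starting points.

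\begin{lemma}\label{gadget}
For each sufficiently small $\eta>0$ there are constants $\pi$ and $\kappa>0$ with the following property. In any tree containing $G$ as five consecutive items, their total profit is $\pi$ if $G$ is long or short, and at most $\pi-\kappa$ otherwise.
\end{lemma}

\begin{proof}
Number the items $1,\dots,5$, with heights $h_1,\dots,h_5$. Call items $2$ and $4$ light and the others heavy.

First let $\eta=0$. A light item of height $h$ has profit $\lambda\beta(h)$, where $\beta(h)=c^h-2^h$. A heavy item has profit $1-\lambda+\lambda\alpha(h)$, where
\[
\alpha(0)=0,\qquad \alpha(h+1)=\alpha(h)+\beta(h).
\]
The sign of $\beta(h)$ is opposite to that of $h$. So $\alpha$ increases strictly up to $\alpha(0)=\alpha(1)=0$ and then decreases strictly.

The sibling subtree of a light item contains one of its neighbors, its \emph{partner}, whose height is no greater than its own. If both light items have partner $3$, their parents are different ancestors of $3$, so their heights differ. Group each light item of negative height with its partner. The groups contribute as follows to the sum of the $\alpha$ and $\beta$ terms.
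\begin{itemize}
\item A lone heavy item gives $\alpha(h)\le0$, with equality for $h\in\{0,1\}$.
\item A lone light item has $h\ge0$ and gives $\beta(h)\le0$, with equality for $h=0$.
\item A pair with heights $h'\le h<0$ gives $\alpha(h')+\beta(h)\le\alpha(h+1)\le0$, with equality for $h'=h=-1$.
\item A triple with heights $h''\le h'<h<0$ gives
\[
\alpha(h'')+\beta(h')+\beta(h)\le\alpha(h'+1)+\beta(h)\le\alpha(h+1)\le0,
\]
with equality for $(h'',h',h)=(-2,-2,-1)$.
\end{itemize}
Outside the listed equality cases, the strict monotonicity of $\alpha$ bounds each contribution by a negative constant.

Now let $\eta>0$. The total profit changes by $\eta\Phi$, where
\[
\Phi=5(c^{h_1}+c^{h_5})-6(c^{h_2}+c^{h_4})+\xi c^{h_3}.
\]
Uniformly over weights in $[0,2]$, an item's profit is bounded above and tends to $-\infty$ as its height grows. So only heights below some constant matter, and on these $\Phi$ is bounded. For small $\eta$ it therefore suffices to maximize $\Phi$ over the finitely many equality cases that can occur in a tree.

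Consider a side, $(1,2)$ or $(5,4)$, whose light item is not grouped with item $3$. Its heights are $(0,0)$, $(-1,-1)$ or $(1,0)$, with respective contributions
\[
-1\ <\ -a\ <\ 5c-6 .
\]
In the last case the light item's partner must be item $3$, so $h_3\le0$. Also, $h_1=h_5=1$ requires items $2,3,4$ to have even total size. This excludes two sides $(1,0)$ when $h_3=0$, and excludes $h_1=h_5=1$ when $h_3=-2$. We obtain these bounds on $\Phi$:
\begin{align*}
h_3=1:&\quad \Phi_1=c\xi-2a, &&\text{attained only by the short form;}\\
h_3=0:&\quad \Phi_0=\xi+5c-6-a;\\
h_3=-1:&\quad \Phi_{-1}=10c-6+a(\xi-6), &&\text{attained only by the long forms;}\\
h_3=-2:&\quad \Phi_{-2}=5c+5+a^2(\xi-6)-6a .
\end{align*}
The definition of $\xi$ gives $(c-a)\xi=10c-6-4a$, that is, $\Phi_1=\Phi_{-1}$. Finally,
\begin{align*}
\Phi_1-\Phi_0&=(c-1)(\xi-5)+1-a>0,\\
\Phi_{-1}-\Phi_{-2}&=(1-a)\bigl(5c-6+a(\xi-6)\bigr)>0,
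\end{align*}
since $\xi>7$ and $5c-6+a>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Fix a rational $\eta\le(2-c)/6$ small enough for Lemma~\ref{gadget} and for $1+8\eta\le\rho(\lambda-6\eta)$. The latter is possible because $\rho>1/\lambda$.

We use two more components. A \emph{filler} $F$ is an item of weight $(2+c)/4$. A \emph{switch} $S(\theta)$ is an item of weight $1+\theta$, where $0\le\theta\le\eta$. All weights then lie in $[\lambda-6\eta,1+8\eta]$.

Raising an item of weight $w$ from height $h$ to $h+1$ changes its profit by $\lambda(wc^h-2^h)$. So height $0$ is uniquely best for a filler. A switch gains $\lambda\theta$ if it is \emph{raised} from height $0$ to height $1$. After decreasing the constant $\kappa$, any other height of a filler or switch loses at least $\kappa$ relative to height $0$.

For $t=1,\dots,r$, form the block
\[
S(\theta_{t,0})\,F\,G\ \ S(\theta_{t,1})\,F\,G\ \cdots\ S(\theta_{t,N})\,F\,G\ \ F,\qquad \theta_{t,i}=\eps\,\bigl(rU+f_t(i)\bigr),
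\]
where $\eps$ is the reciprocal of a polynomially bounded integer and
\[
\eps\, r(r+1)(N+1)U<\min(\kappa,\eta).
\]
Let $D$ be least with $2^D\ge r(8N+8)$. Concatenate the blocks and append $2^D-r(6N+8)-2m$ fillers.

Call a tree \emph{regular} if its fillers have height $0$, its switches have height $0$ or $1$, and its gadgets are long or short. In a regular tree every component starts at an integer. A group $SFG$ preserves the parity of the position unless its switch is raised. Raising is possible only at an even position, and it makes the parity odd. Each block therefore has at most one raised switch.

If switch $i$ of a block is raised, its gadgets $0,\dots,i-1$ are long and the rest are short. The block then has size $6N+8+2i$, and it starts and ends at even positions. Conversely, these heights fit at any even starting point. So a regular tree raising switches $i_1,\dots,i_r$ exists if and only if $i_1+\dots+i_r=m$.

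Since $\lambda\sum_{t,i}\theta_{t,i}<\kappa$, every optimal tree is regular. Since $(r-1)(r+1)U<r^2U$, it raises $r$ switches. By (\ref{lag}),
\begin{equation}\label{exact}
W(w)=C+a^D\lambda\eps\cdot\max_{i_1+\dots+i_r=m}\ \sum_t f_t(i_t),
\end{equation}
where $C$ is easily computed and does not depend on the $f_t$. Multiplying the weights by a suitable integer of $O(\log(rNU))$ bits makes them integers and makes the coefficient of the maximum at least $3$. Rounding then recovers (\ref{target}).
\end{proof}

The decision version of $(\max,+)$-convolution asks whether $f(i)+g(j)\le h(i+j)$ whenever $i+j\le N$. This is the case $r=3$, $m=N$, $f_3(k)=U-h(N-k)$. Three sequences sharing one budget were used similarly for tree sparsity in \cite{BIS}. Thus time $n^\gamma B^{O(1)}$ for $\Alp(a,\rho)$, with $\gamma\ge1$, gives exponent $\gamma$ for the decision problem. By \cite[Theorem~7]{CMWW}, it gives exponent $1+\gamma/2$ for computing the whole convolution.

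Identity (\ref{exact}) holds for real $f_t(i)\in[0,U]$, and this yields an unconditional bound. By a \emph{circuit} we mean one whose inputs are arbitrary affine functions of the weights, and whose gates take the maximum of two values, add two values, or multiply a value by a positive constant. Recurrence (\ref{dp}) is an example.

\begin{theorem}\label{circ}
Let $a$ and $\rho$ be as in Theorem~\ref{conv}. For infinitely many $n$, every circuit computing $W_a$ on all real $\rho$-smooth sequences of length $n$ has $\Omega(n^2)$ maximum gates.
\end{theorem}

The argument is a geometric form of Schnorr's bound for monotone computations \cite{Sch}. See \cite{HY} for the polytope view of such circuits.

\begin{proof}
Take $r=3$, $m=N$, $U=1$ and $f_t(i)=\frac12+x_{t,i}$ in (\ref{exact}). After a shift and a scaling, the circuit computes, near $x=0$, the maximum $M(x)$ of the $\binom{N+2}{2}$ linear forms $x_{1,i}+x_{2,j}+x_{3,k}$ with $i+j+k=N$. Replace each maximum gate whose arguments differ at $0$ by the larger argument, and drop the constant terms of the inputs. Every gate is now convex and positively homogeneous, and the output equals $M$ everywhere.

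For any two forms $v,v'$, there is a point where they alone attain the maximum. Indeed, set their variables to $1$ and the others to $0$. A form with value $3$ shares two indices with $v$ or $v'$, and so equals it. Also, no three forms are collinear, since their coefficients are $0$ and $1$.

For each form $v$, choose a generic point at which $v$ is the unique maximum. Near it, each gate $g$ agrees with a linear form $g_v$, and $g_v\le g$ everywhere. At each maximum gate, let $v$ \emph{select} an argument with the same local form. Say that $v$ \emph{uses} $g$ if $g$ can be reached from the output while following only selected arguments at maximum gates.

Suppose $v$ and $v'$ both use $g$, and let $\Delta=g_{v'}-g_v$. Replace $g$ by $g_{v'}$, and every other maximum gate by the argument $v$ selects. The output cannot increase, so $v+\mu\Delta\le M$ for some $\mu>0$. Likewise $v'-\mu'\Delta\le M$ for some $\mu'>0$. So $\Delta$ vanishes on a relatively open part of the hyperplane $v=v'$, and is a multiple of $v'-v$. As no three forms are collinear, the forms $g_v$ of the users of $g$ are either all equal or all different. Call $g$ \emph{separating} if two of them differ.

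The output is separating and the inputs are not. Given $v$, take the earliest separating gate $g$ that it uses. This is a maximum gate, since a separating sum or scaling has a separating argument. No other user of $g$ selects the same argument as $v$, or that argument would be separating. Each maximum gate thus accounts for at most two forms, and $n=O(N)$.
\end{proof}

\section{Bases up to One Half}\label{below}

For $a\le1/2$, every $\rho>1$ is beyond the threshold, and the problem can express a search over triples.

\begin{theorem}\label{clique}
Fix rational $a\in(0,1/2]$ and $\rho>1$. Consider a complete $3k$-partite graph with parts of size $s\ge2$ and edge weights in $\{0,\dots,U\}$. The maximum weight of a $3k$-clique can be read from the answer to one instance of $\Alp(a,\rho)$ with
\[
n=O(ks^{k+1}+\log U),\qquad B=O(k^2s\log s+\log U).
\]
The reduction takes time $nB^{O(1)}$.
\end{theorem}

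Treating a $3k$-clique as a triangle of $k$-cliques is due to Ne\v{s}et\v{r}il and Poljak \cite{NP}. Writing the three lists of $k$-cliques along a string follows the reduction to parsing of Abboud, Backurs and Vassilevska Williams \cite{ABV}. There a grammar picks one entry from each list and discards the others. Here the weights alone must do this.

We first show that smooth positive weights can simulate signed weights at another base $b$. Negative weights then enforce the choice of one entry per list, and rapidly decreasing weights score the chosen triple. For signed sequences, $W_b$ is still the maximum over trees whose internal nodes have two children. We often use that $\sum_i b^{l(i)}\le1$ for $b\le1/2$.

\begin{lemma}\label{signs}
Fix rational $a\in(0,1/2]$ and $\rho>1$. There are rational $b\in(0,1/2]$ and $\eps>0$ such that every $u\in[-\eps,\eps]^n$ can be turned into a $\rho$-smooth sequence $w$ of $O(n)$ items with
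\[
W_a(w)=1+W_b(u).
\]
Each weight is a rational constant or a rational constant times some $1+u(i)$, with constants from a fixed finite set.
\end{lemma}

\begin{proof}
For $a=1/2$, take $b=1/2$ and $w(i)=1+u(i)$ with $\eps$ small, and use Kraft's equality.

Let $a<1/2$ and $z=(1-a)/a>1$. An item of weight $zy$ is said to have \emph{level} $y$. If the root splits off an end item of level $y$, and the rest has value $X$, the tree has value $(1-a)y+aX$. We call this \emph{peeling} the item.

\emph{Construction.} Let $\ell$ be a large integer, eventually fixed in terms of $a$ and $\rho$. In this proof asymptotic notation refers to $\ell\to\infty$, uniformly in $n$ and $u$. Put $L=\ell^2$, $b=a^{L+1}$ and $\eps=a^{2\ell}$. Define $P_t$, $\sigma$ and $\eta$ by
\[
P_t=(1-a)\sum_{r=0}^{t-1}a^r(t-r)\sigma,\qquad 2a(1+P_L)=1,\qquad (1-\eta)\bigl(1+a^{\ell-1}(z-1)\bigr)=1 .
\]
Then $\sigma=\Theta(\ell^{-2})$ and $\eta=\Theta(a^\ell)$. Replace $u(i)$ by a \emph{valley} of $\ell$ items of level $(1-\eta)(1+u(i))$. Between consecutive valleys put a \emph{hill} with levels
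\[
1+\sigma,\ 1+2\sigma,\ \dots,\ 1+L\sigma,\ 1+L\sigma,\ \dots,\ 1+\sigma .
\]
The boundary between its two middle items is its \emph{summit}. For large $\ell$ the sequence is $\rho$-smooth.

A run of $t$ items of level $1$ has optimal value $1+a^{t-1}(z-1)$. By induction, peeling gives this value, while any other split gives at most $4a(1-a)<1$. So valley $i$ by itself has optimal value $1+u(i)$.

\emph{An upper bound for all intervals.} Let $e_i$ be $0$ at valley items and the level minus $1$ at hill items, extended periodically to all integers $i$. Item $i$ has level at most $1+e_i$. Let boundary $x$ lie between items $x$ and $x+1$, and put
\[
\phi(x)=(1-a)\sum_{r\ge0}a^re_{x+1+r},\qquad \psi(x)=(1-a)\sum_{r\ge0}a^re_{x-r}.
\]
Let $\chi(x)$ be $0$ at summits and $1$ elsewhere. Then
\begin{equation}\label{summit}
\phi(x)+\psi(x)\le2P_L+\eps-(1-a)\sigma\chi(x).
\end{equation}
To see this, note that $e_{x-r}+e_{x+1+r}\le2(L-r)\sigma$ for $r\le L/3$. Within one hill this holds because the two items are $2r+1$ apart. Otherwise the sum is at most $(2r+1)\sigma$, which also suffices. For $r=0$ the bound improves by $\sigma\chi(x)$. The terms with $r>L/3$ total $O(a^{L/3})\le\eps$.

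We claim that, for a constant $C$ depending only on $a$, the $p$ items between boundaries $x<x'$ have optimal value at most
\begin{equation}\label{pot}
1+\phi(x)+\psi(x')+Ca^{\min(p,2\ell)}.
\end{equation}
Choose $C\ge a/(1-2a)$ so large that $Ca$ exceeds every weight. This covers $p=1$. For the induction step there are three kinds of root split.
\begin{enumerate}
\item[(I)] \emph{An end item is peeled.} If it is the left one, then $\phi(x)=(1-a)e_{x+1}+a\phi(x+1)$ shows that the value is at most
\[
1+\phi(x)+a\psi(x')+Ca^{\min(p,2\ell)}.
\]
The right end is symmetric.
\item[(II)] \emph{Both parts have at least $2\ell$ items.} If the split is at boundary $y$, then by (\ref{summit}) and $a(2C+1)\le C$ the value is at most
\[
1+a\phi(x)+a\psi(x')+C\eps-a(1-a)\sigma\chi(y).
\]
\item[(III)] \emph{Both parts have at least two items, and one, say the left, has fewer than $2\ell$.} Put $Y=1+\phi(x)\ge1$. Within distance $4\ell$ of $x$, both $1+e_i$ and $1+\phi$ equal $Y+o(1)$. A tree with at least two leaves has value at most $2a$ times its largest weight. So the left part has value at most $2(1-a)Y+o(1)$. The right part obeys the same bound if it has fewer than $2\ell$ items. Otherwise its value is at most $Y+\psi(x')+o(1)$. Since $4a(1-a)<1$ and $a(3-2a)<1$, the whole tree has value at most
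\[
1+\phi(x)+\psi(x')-\Omega(1).
\]
\end{enumerate}
This proves (\ref{pot}).

\emph{The exact value.} An interval has \emph{type} $t$, where $0\le t\le L$, if it starts at the beginning of a valley $i$ and ends $t$ items after the end of a valley $j\ge i$. Mirror images are treated in the same way. We show by induction on the number of items that its optimal value is
\begin{equation}\label{type}
1+P_t+a^t\,W_b\bigl(u(i),\dots,u(j)\bigr).
\end{equation}
A single valley was dealt with above. If $t\ge1$, peeling the hill item attains (\ref{type}), because $P_t=(1-a)t\sigma+aP_{t-1}$. If $t=0$ and $j>i$, the best split at a summit attains (\ref{type}), by $2a(1+P_L)=1$ and recurrence (\ref{dp}) with base $b$.

Since (\ref{type}) is at least $1+P_t-\eps$, it remains to show that every other split gives less. The valleys give $\phi(x)=O(a^\ell\sigma)=o(\eta)$ and $\psi(x')=P_t+o(\eta)$. This rules out (III).

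If $t\ge1$, peeling the left item or splitting as in (II) gives at most $1+aP_t+O(a^\ell)$. This is too small, as $P_t\ge(1-a)\sigma$.

If $t=0$ and $j>i$, then $p>2\ell$, and both end items have level at most $1-\eta+\eps$. Bound (I) allowed them level $1$, so peeling gives at most $1-(1-a)\eta+o(\eta)$. A split as in (II) away from a summit gives at most $1-\Omega(\sigma)$. Both are below $1-\eps$.

This proves (\ref{type}). The whole sequence has type $0$, and the lemma follows.
\end{proof}

From now on $b\le1/2$ is the constant given by Lemma~\ref{signs}. A \emph{word} is a nonempty sequence of nonnegative weights.

\begin{lemma}\label{select}
Take three lists of $N\ge2$ integer words, each word having at most $m$ items, with total weight at most $\Sigma\ge2$. Let $\mathrm{OPT}$ be the maximum of $W_b(0,u,0,v,0,x,0)$ over words $u,v,x$ from the respective lists. One can construct a signed integer sequence $w$ with
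\[
|W_b(w)-\mathrm{OPT}|\le1 .
\]
It has $O(Nm+\log\Sigma)$ items of $O(m\log N+\log\Sigma)$ bits.
\end{lemma}

\begin{proof}
Choose the least positive integers $T$, $T'$, $A$ and $\Lambda$, in this order, such that
\begin{gather*}
b^T\Sigma\le1,\qquad T'\ge T+(2m+1)\bigl(1+\log_2(N+1)\bigr),\\
Ab^{T'}>\Sigma+1,\qquad 3(N+1)Ab^\Lambda\le1 .
\end{gather*}
Then $\log A$ and $\Lambda$ are $O(m\log N+\log\Sigma)$. An \emph{anchor} $\#$ is an item of weight $-A$. Write each list $u_1,\dots,u_N$ as a \emph{zone} $\#u_1\#u_2\#\cdots\#u_N\#$. Let $R$ be a run of $2\Lambda$ zeros, and for the three zones $Z_1,Z_2,Z_3$ put
\[
w=R\,Z_1\,R\,Z_2\,R\,Z_3\,R .
\]

\emph{Lower bound.} Removing one word from each zone leaves four stretches, each containing a run $R$. Build a tree on each stretch by splitting its run in the middle and then peeling the zeros on both sides. This puts its anchors at depth at least $\Lambda$. Substitute these trees for the four zeros in a tree attaining $\mathrm{OPT}$. We get $W_b(w)\ge\mathrm{OPT}-1\ge-1$.

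\emph{Upper bound.} In an optimal tree every anchor has depth greater than $T'$, since otherwise the value is at most $\Sigma-Ab^{T'}<-1$.

Suppose two leaves of depth at most $T$ lie in different words of one zone. Take an anchor between them, and its highest ancestor containing neither leaf (possibly the anchor itself). That node has depth at most $T$, and all its leaves lie inside the zone.

Walk down from this node as follows. If both children contain anchors, go to one containing at most half of them. Otherwise go to the child containing them all. There are at most $\log_2(N+1)$ steps of the first kind. A node inside a zone has at most $2m$ leaves outside the span of its anchors, so at most $2m$ steps of the second kind occur in a row. The walk reaches an anchor at depth at most $T'$, a contradiction.

Hence there are words $u,v,x$, one in each zone, such that all items of other words have depth greater than $T$. Those items contribute at most $1$ in total, and the runs and anchors contribute at most $0$. In each of the four stretches around $u,v,x$, delete all leaves but one and give that leaf weight $0$. Contracting the tree increases no depth. So $u,v,x$ contributed at most $\mathrm{OPT}$, and $W_b(w)\le\mathrm{OPT}+1$.
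\end{proof}

\begin{proof}[Proof of Theorem \ref{clique}]
\emph{From cliques to vectors.} For vectors of equal dimension put $\langle q,p\rangle=\sum_j\max(q_j,p_j)$. Divide the parts into three cyclically ordered groups of $k$ parts. In each group there are $N=s^k$ ways to choose a set $X$ with one vertex per part. Attach two vectors of dimension $d=ks+1$ to each $X$.
\begin{itemize}
\item The vector $q(X)$ has an entry for each vertex of the group of $X$. It is $0$ on $X$ and $kU$ elsewhere. Its last entry is $0$.
\item The vector $p(X)$ has an entry for each vertex of the preceding group, namely the total weight of the edges from that vertex to $X$. Its last entry is the total weight of the edges inside $X$.
\end{itemize}
If $Y$ is in the group after that of $X$, then $\langle q(X),p(Y)\rangle$ equals $(ks-k)kU$ plus the weight of the edges inside $Y$ and between $X$ and $Y$. For choices $X_1,X_2,X_3$ in the three groups, write $p^t=p(X_t)$ and $q^t=q(X_t)$. Up to a known constant, the weight of the clique is the \emph{score}
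\[
\langle q^1,p^2\rangle+\langle q^2,p^3\rangle+\langle q^3,p^1\rangle .
\]

Let $V$ be a positive integer of size $O(dk^2U)$ bounding the coordinate sum of every vector. Writing $|p|$ for the coordinate sum, replace each $p$ by $(p,V-|p|,V)$ and each $q$ by $(q,V,V-|q|)$, and increase $d$ by $2$. Every score grows by $6V$. All entries are now at most $V$, and all vectors have the same sum.

\emph{From vectors to words.} We use two rules, in which $M$ and $M'$ are words. If $(b^2-b^3)\min(y,y')$ exceeds the total weight of $M$, then
\begin{equation}\label{ends}
W_b(y,M,y')=(b-b^2)\max(y,y')+b^2(y+y')+b^2W_b(M).
\end{equation}
Indeed, the end items must have lengths $1$ and $2$ in some order, since any other choice loses more than $M$ can contribute. Then $M$ is a subtree at depth $2$. Similarly, if $(b^2-b^3)y$ exceeds the total weight of $M$ and $M'$, then
\begin{equation}\label{middle}
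W_b(M,y,y,M')=b^2\bigl(2y+W_b(M)+W_b(M')\bigr),
\end{equation}
because both items $y$ must have their least possible length, $2$.

Let $K=17b^{-4}$. For a \emph{stage} $t\in\{0,\dots,2d+2\}$ and $0\le e\le V$, define the weight
\[
[t,e]=b^{-2t}\bigl(VK^{2d+2-t}+e\bigr).
\]
Let $H_t$ be two items of weight $[t,0]$. Let $E_t(p)$ be the word $[t+1,p_1],\dots,[t+d,p_d]$, and let $\bar E_t(p)$ be its reversal. Encode the choices in the three groups by the words
\begin{align*}
u&=H_0\ E_1(p^1)\ E_{d+2}(q^1),\\
v&=\bar E_{d+2}(p^2)\ H_{d+2}\ E_{d+2}(q^2),\\
x&=\bar E_{d+2}(p^3)\ \bar E_1(q^3)\ H_1 .
\end{align*}

In $(0,u,0,v,0,x,0)$, stage $t$ has at most four items, each of weight at most $2[t,0]$. Also $[t+1,0]=(b^2/17)[t,0]$. So the stages after $t$ have total weight at most
\[
\frac{8b^2}{17-b^2}\,[t,0]<\frac{b^2}{2}\,[t,0]\le(b^2-b^3)\,[t,0],
\]
and the two rules apply stage by stage.

Apply (\ref{middle}) to $H_0$ and then to $H_1$. Next apply (\ref{ends}) $d$ times, which pairs $p^1$ with $q^3$. Then apply (\ref{middle}) to $H_{d+2}$. Finally apply (\ref{ends}) $d$ times on each side, pairing $q^1$ with $p^2$ and $q^2$ with $p^3$, until single zeros remain. Stage $t$ is handled at depth $2t$, which cancels the factor $b^{-2t}$. Since all vectors have the same sum,
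\[
W_b(0,u,0,v,0,x,0)=C'+(b-b^2)\cdot\text{score},
\]
where $C'$ is known and is the same for all triples.

\emph{Assembly.} Multiply all words by an integer of $O(d)$ bits, so that they become integral and the coefficient of the score is at least $5$. Apply Lemma~\ref{select} with $m=2d+2$. This gives a signed sequence with $O(Nd+\log U)$ items of $O(d\log N+\log U)$ bits.

Divide it by an integer that brings it into $[-\eps,\eps]$, and apply Lemma~\ref{signs}. Then multiply by a constant multiple of the same integer to clear denominators. The result is an instance of $\Alp(a,\rho)$ of the stated size. Its answer determines the value of the signed sequence within $1$, hence $\mathrm{OPT}$ within $2$, and hence the maximum score exactly.
\end{proof}

A general graph on $s$ vertices is put in the required form by taking $3k$ copies of its vertex set, adding a large constant to every edge weight, and giving all other pairs weight $0$.

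\begin{result}
Fix rational $a\le1/2$ and $\rho>1$, and suppose $\Alp(a,\rho)$ can be solved in time $n^\gamma B^{O(1)}$, where $\gamma\ge1$. Then, for every fixed $k$, maximum-weight $3k$-clique on $s$ vertices with polynomially bounded integer weights can be solved in time $O(s^{\gamma k+C})$, where $C$ does not depend on $k$.
\end{result}

\begin{thebibliography}{99}

\bibitem{ABV}
A.~Abboud, A.~Backurs, and V.~Vassilevska Williams.
If the current clique algorithms are optimal, so is Valiant's parser.
\emph{SIAM J. Comput.}, 47(6):2527--2555, 2018.

\bibitem{AV}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783, 2026.

\bibitem{BIS}
A.~Backurs, P.~Indyk, and L.~Schmidt.
Better approximations for tree sparsity in nearly-linear time.
In \emph{Proc. SODA}, 2017.

\bibitem{Baer}
M.~B. Baer.
Alphabetic coding with exponential costs.
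arXiv:cs/0605099, 2006.

\bibitem{BG}
K.~Bringmann and E.~Gorbachev.
Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations.
arXiv:2612.27091, 2026.

\bibitem{BDV}
R.~Bruno, R.~De Prisco, and U.~Vaccaro.
Old and new results on alphabetic codes.
arXiv:2504.05959, 2025.

\bibitem{Cam}
L.~L. Campbell.
Definition of entropy by means of a coding problem.
\emph{Z. Wahrscheinlichkeitstheorie und verwandte Gebiete}, 6:113--118, 1966.

\bibitem{CMWW}
M.~Cygan, M.~Mucha, K.~W\c{e}grzycki, and M.~W{\l}odarczyk.
On problems equivalent to $(\min,+)$-convolution.
arXiv:1702.07669, 2017.

\bibitem{FJ}
H.~Fujiwara and T.~Jacobs.
On the Huffman and alphabetic tree problem with general cost functions.
\emph{Algorithmica}, 69(3):582--604, 2014.

\bibitem{GW}
A.~M. Garsia and M.~L. Wachs.
A new algorithm for minimum cost binary trees.
\emph{SIAM J. Comput.}, 6(4):622--642, 1977.

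\bibitem{GM}
E.~N. Gilbert and E.~F. Moore.
Variable-length binary encodings.
\emph{Bell Syst. Tech. J.}, 38:933--967, 1959.

\bibitem{HY}
P.~Hrube\v{s} and A.~Yehudayoff.
Shadows of Newton polytopes.
In \emph{Proc. Computational Complexity Conference}, 2021.

\bibitem{HKT}
T.~C. Hu, D.~J. Kleitman, and J.~K. Tamaki.
Binary trees optimum under various criteria.
\emph{SIAM J. Appl. Math.}, 37(2):246--256, 1979.

\bibitem{HT}
T.~C. Hu and A.~C. Tucker.
Optimal computer search trees and variable-length alphabetical codes.
\emph{SIAM J. Appl. Math.}, 21(4):514--532, 1971.

\bibitem{Kin}
J.~H. Kingston.
A new proof of the Garsia--Wachs algorithm.
\emph{J. Algorithms}, 9(1):129--136, 1988.

\bibitem{Knu71}
D.~E. Knuth.
Optimum binary search trees.
\emph{Acta Informatica}, 1:14--25, 1971.

\bibitem{Knu98}
D.~E. Knuth.
\emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}.
Addison-Wesley, second edition, 1998.

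\bibitem{NP}
J.~Ne\v{s}et\v{r}il and S.~Poljak.
On the complexity of the subgraph problem.
\emph{Comment. Math. Univ. Carolin.}, 26(2):415--419, 1985.

\bibitem{Sch}
C.~P. Schnorr.
A lower bound on the number of additions in monotone computations.
\emph{Theor. Comput. Sci.}, 2(3):305--315, 1976.

\end{thebibliography}
\end{document}
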